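# THE MINIMAL CUT THEOREM BY ENLARGING THE SOURCE

Claude

*Autonomous unpublished manuscript*

**Introduction.** This note concerns the theorem with which Ford and Fulkerson **(5)** answered a question of T. Harris about rail traffic. In a finite undirected network with positive real capacities, the greatest amount that can be sent along chains from a source to a sink equals the least total capacity of a set of arcs separating the two.

The original argument uses three lemmas and a separate discussion of orientation. Other proofs rest on linear programming **(2)**, on splitting the network along a minimal cut **(4)**, or on Menger's theorem **(7; 9)**; for the early history see **(10)**. The proof usually regarded as simplest uses augmenting paths **(6)**. All of this machinery can be replaced by one observation. If a maximal flow saturates every arc at the source, those arcs form the required separating set. If it leaves one of them unsaturated, convexity shows that the far end of that arc can be merged into the source without raising the maximal flow value.

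The ingredients are old. Obtaining a maximal flow by compactness, and averaging flows to exploit unused capacity, are both taken from **(5)**. It is a standard principle that a constraint which is slack at the optimum of a linear program can be dropped. Contraction, and paths which meet a given set only in their first vertex, are familiar from proofs of Menger's theorem **(3)**. Merging vertices into the source is a known device in algorithms for minimal cuts **(1; 8)**, where the theorem is already assumed. What is offered here is the combination of these ideas into a proof of the theorem, of which I know no earlier appearance.

The whole proof is in §1, and assumes only that a continuous function on a non-empty compact set attains its maximum. In §2 the same argument is applied to directed networks and to flows defined by conservation equations. In §3 it is compared with the earlier proofs. Like the proof in **(5)**, it is not constructive, and it does not show that integral capacities admit an integral maximal flow.

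**1. Proof of the minimal cut theorem.** A *network* is a finite undirected graph, parallel arcs being allowed, with two distinct vertices $a$ and $b$, the *source* and *sink*, and a positive real *capacity* $c(e)$ on each arc $e$. A *chain* is a path with no repeated vertex.

Let $f$ give a weight $f(C)\geqslant 0$ to each chain $C$ from $a$ to $b$. The *value* $|f|$ is the sum of all the weights, and the *load* on an arc is the sum of the weights of the chains through it. We call $f$ a *flow* if no arc has a load exceeding its capacity.[^1] An arc whose load equals its capacity is *saturated*. A set $D$ of arcs is *disconnecting* if it meets every chain from $a$ to $b$, and $v(D)$ denotes its total capacity.

THEOREM 1. (Ford and Fulkerson). *Every network has a flow of maximal value, and this value is the least $v(D)$ over all disconnecting sets $D$.*

*Proof.* If $f$ is a flow and $D$ is disconnecting, the sum of the loads on $D$ counts every weight at least once, so $|f|\leqslant v(D)$. We must attain equality.

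Call a set $A$ of vertices a *source set* if $a\in A$ and $b\notin A$. An *$A$-chain* is a chain ending at $b$ whose first vertex, and no other, lies in $A$. Define *$A$-flows* just as flows were defined, using $A$-chains; thus the $\{a\}$-flows are the flows. There are finitely many $A$-chains and each contains an arc, so the $A$-flows form a non-empty compact set and have a maximal value $m(A)$.

Choose a largest source set $A$ with $m(A)\leqslant m(\{a\})$, and an $A$-flow $f$ of value $m(A)$. The set $D$ of arcs with exactly one end in $A$ is disconnecting, and each $A$-chain meets $D$ in its first arc only. Hence, if $f$ saturates every arc of $D$, then

$$v(D)=|f|\leqslant m(\{a\}),$$

which proves the theorem.

Suppose instead that an arc $e$, joining $x\in A$ to $y\notin A$, is unsaturated. Then $y\neq b$, for otherwise $e$ would itself be an $A$-chain whose weight could be raised. So $B=A\cup\{y\}$ is a source set, and by the choice of $A$ there is a $B$-flow $g$ with $|g|>m(\{a\})\geqslant |f|$.

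Put $e$ in front of each $B$-chain that starts at $y$, and leave the other $B$-chains alone. This turns the $B$-chains into distinct $A$-chains. It therefore turns $g$ into a weighting $h$ of $A$-chains with the same value, and with the same load on every arc except $e$. For small $\varepsilon>0$,

$$(1-\varepsilon)f+\varepsilon h$$

is an $A$-flow: it respects the capacity of $e$ because $f$ leaves $e$ unsaturated, and every other capacity because both $f$ and $h$ do. Its value exceeds $|f|=m(A)$, a contradiction. ∎

[^1]: In **(5)** a flow is a collection of weighted chains. Adding the weights of repeated chains, and giving weight zero to absent ones, puts it in the present form.

**2. Directed networks and arc flows.** Now let each arc be directed from a *tail* to a *head*, and write $D(A)$ for the set of arcs with tail in $A$ and head outside $A$. If chains are required to follow the directions, Theorem 1 and its proof hold as written, with $D=D(A)$ and with $e$ directed from $x$ to $y$.

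The method also applies directly to the formulation now customary. An *arc flow* is a function $f$ on the arcs, with $0\leqslant f\leqslant c$, which is *conserved* (inflow equals outflow) at each vertex other than $a$ and $b$. Its value is the outflow minus the inflow at $a$.

THEOREM 2. *Every finite directed network with positive real capacities has an arc flow of maximal value, and this value is the least $v(D(A))$ over all source sets $A$.*

*Proof.* Summing outflow minus inflow over the vertices of $A$ shows that no arc flow has value greater than $v(D(A))$.

This time let an *$A$-flow* be a function $f$ on the arcs, with $0\leqslant f\leqslant c$, which vanishes on all arcs with head in $A$ and is conserved outside $A\cup\{b\}$. Its value $|f|$ is its sum over $D(A)$, and by compactness there is a maximal value $m(A)$. An $\{a\}$-flow is an arc flow of the same value. Choose $A$ and $f$ as in §1. It again suffices to show that $f=c$ on $D(A)$.

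Suppose $f(e)<c(e)$ for an arc $e\in D(A)$ with head $y$. Then $y\ne b$, since otherwise $f(e)$ could be raised. So for $B=A\cup\{y\}$ there is a $B$-flow $g$ with $|g|>|f|$. Let $h$ agree with $g$, except that $h(e)$ is the outflow of $g$ at $y$. As $g$ vanishes on all arcs with head in $B$, the function $h$ is conserved at $y$, and its sum over $D(A)$ is $|g|$. Thus $h$ meets every condition for an $A$-flow except perhaps $h(e)\leqslant c(e)$. For small $\varepsilon>0$, then, $(1-\varepsilon)f+\varepsilon h$ is an $A$-flow of value greater than $m(A)$, a contradiction. ∎

**3. Comparison with earlier proofs.** Simplicity is partly a matter of judgment, so we record what each route needs in order to reach Theorem 1 with arbitrary real capacities.

The proof in **(5)** studies the arcs saturated by every maximal flow. It shows that they disconnect the network and have a consistent orientation, that a certain subset of them still disconnects, and that no chain used by a maximal flow meets this subset twice. Three of these four steps reroute flow by cutting and splicing chains. None of the four assertions is used in §1.

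The augmenting path proof, in its shortest form, passes to a directed network and takes a maximal arc flow by compactness. It must then

(i) form the residual network, with its backward arcs, and the set of vertices reachable in it;

(ii) verify that altering the flow along a residual path to the sink preserves conservation and the capacity bounds;

(iii) sum the conservation equations over the reachable set, treating entering and leaving arcs separately;

(iv) cancel opposing flows and decompose the arc flow into chains, by a further induction.

The proof in §1 keeps the appeal to compactness. In place of (i)–(iv) it has the choice of a largest source set, the prefixing of one arc, and one convex combination. The saving is not merely the omission of (iv), since §2 avoids (i) and (ii) for arc flows as well.

Among the other routes, linear programming needs the duality theorem or the theory of the simplex method, followed by the extraction of a cut from a dual solution. Splitting along a minimal cut needs a preliminary reduction of capacities, two applications of the induction hypothesis, and the joining of the two resulting flows. Menger's theorem has a very short proof **(7)**, but one must then pass from vertices to arcs, from unit to rational capacities, and by a limit to real ones (compare **(9)**).

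The difficulty in the theorem is to find a saturated disconnecting set which the flow crosses only once. An $A$-chain crosses the boundary of $A$ exactly once by definition, so in §1 only saturation has to be proved, and this can be done one arc at a time. Nor does the $A$-flow ever have to be traced back to $a$, because the inequality $m(A)\leqslant m(\{a\})$ is all that is used.
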